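# Optimal Per-Round Rates for Privately Learning Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much revenue a seller must give up when the auctions she learns from past bids have to be differentially private. In each round, $J$ identical items are offered to $n\ge J$ unit-demand bidders with independent bids in $[0,1]$. The bid distributions are unknown, are fixed in advance, and move by at most a known $\lambda$ per round in Kolmogorov distance. For every $n,J,t,\lambda$ and $\epsilon\le1$, we find the minimax revenue loss in round $t$ up to a universal constant. The lower bound holds under the $(\epsilon,\epsilon/T)$-privacy guarantee of Abernethy et al. (NeurIPS 2019), and a polynomial-time algorithm attains it with pure $\epsilon$-privacy. The algorithm releases no distribution estimate. It privately selects a near-optimal price for every opportunity cost at once, with the same order of error as selecting a single price. We show that such prices always combine into a near-optimal auction.

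## 1 Introduction

A seller who tunes her auction to past bids gives returning bidders a reason to lie. Abernethy et al. [1] limit this incentive by making the sequence of auctions differentially private. They estimate each bid distribution by tree aggregation, optimize against the estimates, and show that revenue is stable under small errors in the distribution functions. Apart from discretization, they bound the loss in round $t$ by
$$n^2\cdot\tilde O\big(t^{-1/2}+(\epsilon t)^{-1}\big)$$
[1, Lemma 34]. Their estimator also tolerates a drift of $\lambda$ per round if $\lambda=o(1/T)$ [1, Lemma 42]. We ask how far these guarantees can be improved.

**Our results.** With independent bids in $[0,1]$, a known drift bound $\lambda$ and $\epsilon\le1$, the minimax loss in round $t$ has order
$$\min\left\{J,\ \sqrt{\frac{nJ}{t}}+\frac{n}{\epsilon t}\ln\Big(e+\frac{\epsilon tJ}{n}\Big)+(n^2J\lambda)^{1/3}+n\sqrt{\frac\lambda\epsilon\ln\Big(e+\frac{\epsilon J^2}{\lambda n^2}\Big)}\right\}.\tag{1}$$
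The last term is zero when $\lambda=0$. The upper and lower bounds (Theorems 4 and 5) agree in all five parameters, including inside the logarithms. In particular, loss $o(J)$ is possible exactly when $t\gg n/(\epsilon J)$ and $\lambda\ll\epsilon J^2/n^2$.

The upper bound replaces both tools of [1].

- **Private ironing** (Theorem 7) replaces distribution estimation. On a grid of $K$ values, it selects near-optimal prices for all $K$ opportunity costs with error $O(\log K/\epsilon)$ in unnormalized profit.
- **A local-to-global theorem** (Theorem 11) replaces revenue stability. If each bidder's price is near-optimal at every cost, the resulting multi-unit auction is near-optimal. This holds even when the prices are not optimal for any comparably close distribution.

We also show that the stability bound $2n^2\tau$ of [1, Theorem 27] has sharp order $J\min\{1,n\tau\}$ (Proposition 6).

Our results concern privacy of the sequence of auctions, as in [1, Theorem 12]. We make no claim about joint privacy of allocations or about exact equilibria. The bounds are tight round by round. For the loss averaged over rounds with $\lambda=0$, one logarithmic factor remains open in the privacy term (Section 4).

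**Related work.** McSherry and Talwar [16] brought privacy to mechanism design and used their exponential mechanism to select a single price. Liu et al. [15] used private learning against non-myopic bidders. Later approaches to that incentive problem include [5, 12]. Yang et al. [19] learn single-item Myerson auctions with pure privacy by estimating quantiles.

Without privacy or drift, Guo et al. [10] determined the first term of (1) up to logarithmic factors. Brustle et al. [3] study auctions that are robust to distributional error. Pairing such results with tree aggregation is the natural route to a private learner, but it leaves extra logarithms: the standard error bound for pure tree aggregation is $O(\log^2K/\epsilon)$. The cube-root dependence on drift is classical in learning theory [2].

The closest predecessor of private ironing is the private isotonic regression of Ghazi et al. [9], whose bound we improve for squared loss on totally ordered domains (Corollary 7.1). Our first step adapts the private partitions of Dwork et al. [7]. Viewing auctions as monopoly pricing is due to Bulow and Roberts [4]. The lower bound combines hidden-price instances in the style of [18] with packing [11] and coupling [13] arguments.

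## 2 Model and Preliminaries

There are $T$ rounds, $n$ populations and $1\le J\le n$ items per round. In round $t$, one unit-demand bidder from population $i$ bids $v_{i,t}\sim F_{i,t}$. All bids are independent and lie in $[0,1]$. For bids in $[0,h]$, all revenue bounds scale by $h$. The distributions are fixed in advance and satisfy $\|F_{i,t}-F_{i,t+1}\|_\infty\le\lambda$.

A *learner* knows $\lambda$ and chooses a truthful auction $\mathcal M_t$ from the bids of earlier rounds. *Truthful* means dominant-strategy incentive compatible and individually rational at every bid profile, in expectation over the auction's own randomness. The learner's loss is
$$\mathrm{Loss}_t=\mathrm{OPT}(\mathbf F_t)-\mathbb E[\mathrm{Rev}(\mathcal M_t;\mathbf F_t)].$$

Throughout, $0<\epsilon\le1$, and asymptotic notation hides only universal constants. Put $\kappa=J/n$ and
$$\omega(m)=\sqrt{\kappa/m}+\frac{\ln(e+\epsilon\kappa m)}{\epsilon m}.$$
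Then $\omega(m)$ decreases and $m\omega(m)$ increases. Let $m^*$ solve $\omega(m^*)=\lambda m^*$, with $m^*=\infty$ if $\lambda=0$, and define
$$R(t)=\min\{J,\ n\,\omega(\min\{t,m^*\})\}.$$

This quantity has the order of (1). Indeed, $m^*$ is within a constant factor of the larger of the two roots obtained by keeping one term of $\omega$. The first root has $\lambda m=(\kappa\lambda)^{1/3}$. At the second, $y=\epsilon\kappa m$ solves $y^2=(\epsilon\kappa^2/\lambda)\ln(e+y)$, so $\ln(e+y)=\Theta(\ln(e+\epsilon\kappa^2/\lambda))$.

### 2.1 Mechanism Design Basics

For a finitely supported $F_i$, let $S_i(p)=\Pr[v_i\ge p]$. The price $\infty$ never sells and earns zero. Let $\bar R_i$ be the least concave majorant of the points $(S_i(p),pS_i(p))$. The *ironed virtual value* $\psi_i=\psi_i(v_i)\le1$ is the slope of $\bar R_i$ on the quantile interval of $v_i$. Consequently,
$$\mathbb E[\psi_i\mathbf 1\{v_i\ge p\}]=\bar R_i(S_i(p)),\qquad \Pi_i(c):=\max_p\,(p-c)S_i(p)=\mathbb E(\psi_i-c)^+.\tag{2}$$
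Thus $\Pi_i(c)$ is the monopoly profit when an item costs the seller $c$.

**Theorem 1** (Myerson [17]). *For finitely supported independent values, $\mathrm{OPT}$ is the expected sum of the $J$ largest of $\psi_1^+,\dots,\psi_n^+$. In a truthful auction with allocation rule $\mathbf x$, bidder $i$'s expected payment given $\mathbf v_{-i}$ is at most $\mathbb E[\psi_ix_i\mid\mathbf v_{-i}]$. It is also at most the revenue of a random posted price whose law depends only on the auction and $\mathbf v_{-i}$.*

Rounding all values down to multiples of $\beta$ lowers $\mathrm{OPT}$ by at most $\beta J$ ([6]; see [1, Lemma 33]).

### 2.2 Differential Privacy Background

An algorithm is $(\epsilon,\delta)$-*private* if replacing one input record changes the probability of any event from $q$ to at most $e^\epsilon q+\delta$. We omit $\delta$ when it is zero. For a learner, a record is one bid and the output is $(\mathcal M_1,\dots,\mathcal M_T)$.

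We use composition, post-processing and group privacy [8]. Group privacy says that replacing $d$ records changes $q$ to at most $e^{\epsilon d}q+\delta(e^{\epsilon d}-1)/(e^\epsilon-1)$.

## 3 Private Online Auction from Price Schedules

Fix an integer $K\ge1$, and write $\beta=1/K$ and $\Gamma=\{0,\beta,\dots,1\}$.

**Definition 2** (Schedule auction). A *price schedule* is a nondecreasing map $P:\Gamma\to\Gamma\cup\{\infty\}$. Given schedules $\mathbf P=(P_1,\dots,P_n)$, bidder $i$ has *score*
$$\phi_i=\max\{c\in\Gamma:P_i(c)\le v_i\},$$
or $-1$ if this set is empty. The auction $\mathcal M_{\mathbf P}$ serves up to $J$ bidders with the highest nonnegative scores, breaking ties by index. Each winner pays the lowest bid with which she would still win.

This auction is truthful, and it depends on the bids only through their values rounded down to $\Gamma$. Our learner recomputes the schedules after each batch of rounds.

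> **Algorithm 1: Private online auction**
>
> **Input:** $n,J,\epsilon,\lambda$
>
> Split the rounds into batches of lengths $m_k=\min\{2^k,\lceil m^*\rceil\}$ for $k=0,1,\dots$. Sell nothing in batch $0$.
>
> **After each batch $k$:**
> 1. Set $K=\lceil\epsilon\kappa m_k\rceil$ and round the batch's bids down to $\Gamma$.
> 2. For each population $i$, compute $P_i$ from its rounded bids by $\epsilon$-private ironing (Theorem 7).
> 3. Replace $P_i(c)$ by $\max\{P_i(c),c\}$, and run $\mathcal M_{\mathbf P}$ throughout batch $k+1$.

The first guarantee provides the two properties from which [1, Theorem 13] derives approximate incentive compatibility.

**Theorem 3.** *Algorithm 1 is $\epsilon$-private, and every auction it runs is truthful.*

The second holds for all rounds with a single choice of parameters. Both are proved in Appendix A.

**Theorem 4.** *In the model of Section 2, Algorithm 1 runs in polynomial time and has $\mathrm{Loss}_t=O(R(t))$ for every $t$.*

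## 4 Lower Bounds

No learner improves on Theorem 4, even under the weaker privacy guarantee of [1]. The proofs for this section are in Appendix B.

**Theorem 5.** *For every $(\epsilon,\epsilon/T)$-private learner and every $t\le T$, some instance of the model of Section 2 has $\mathrm{Loss}_t=\Omega(R(t))$. If $\lambda=0$, some instance has $\frac1T\sum_t\mathrm{Loss}_t=\Omega(R(T))$.*

For comparison, summing Theorem 4 with $\lambda=0$ bounds the average loss by
$$O\Big(\sqrt{nJ/T}+\frac n{\epsilon T}\ln^2(e+\epsilon TJ/n)\Big).$$
We do not know whether the square is necessary.

The next result explains why we avoid a general stability theorem. Any such theorem must charge $\Omega(nJ\tau)$ for a small Kolmogorov error $\tau$, whereas our analysis charges $O(n\tau)$. Following [1], an auction is *competitive* if each bidder's allocation is nonincreasing in every other bid.

**Proposition 6.** *Consider a truthful competitive auction of $J$ items in which zero bids pay nothing. Changing each of the independent value distributions by at most $\tau\le1$ in Kolmogorov distance changes its revenue by at most $\min\{J,(2J+1)n\tau\}$. For every $n\ge2$ and $J\le n$, a change of $\Omega(J\min\{1,n\tau\})$ can occur.*

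## A Omitted Proofs and Subroutines for the Private Online Auction (Algorithm 1)

### A.1 Differentially Private Ironing

We describe the subroutine in slightly greater generality than auctions require. Let $X$ be a finite totally ordered set of prices, with $|X|\ge2$. A *record* is a function
$$g(c,p)=(w(p)-c)\,\mathbf 1\{p\le x\},\qquad c\in[0,1],\ p\in X,$$
where $x\in X$ and $w:X\to[0,1]$ is nondecreasing. A rounded bid $x$ corresponds to $X=\Gamma\cup\{\infty\}$ and $w(p)=\min\{p,1\}$.

For a dataset of $m$ records, let $U$ be their sum, and put
$$V(c)=\max_pU(c,p),\qquad G(c,p)=V(c)-U(c,p).$$
At cost $c$, a record takes values in $[-c,1-c]$. Hence $0\le G\le m$, and replacing one record changes $G$ by at most $2$.

**Theorem 7.** *There is an $\epsilon$-private algorithm, running in time polynomial in $m$, $K$ and $|X|$, that outputs a nondecreasing $P:\Gamma\to X$ with*
$$\mathbb E\Big[\max_{c\in\Gamma}G(c,P(c))\Big]=O\Big(\frac{\log((K+1)|X|)}\epsilon\Big).$$

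The idea is that one price serves an entire range of costs on which $V$ is nearly linear. Where $V$ bends, the good prices on the two sides are separated, so the selections do not compete for the privacy budget. We measure the bend on $[a,b]$ by
$$\sigma(a,b)=\frac{V(a)+V(b)}2-V\Big(\frac{a+b}2\Big).$$
Since $V$ is convex, $\sigma$ is nonnegative and nondecreasing under inclusion of intervals. The following lemma makes the idea precise.

**Lemma 8.** *For any nonnegatively weighted dataset, any $a\le b$ and any $p\ge p'$,*
$$G(a,p)+G(b,p)=2G\big(\tfrac{a+b}2,p\big)+2\sigma(a,b),\tag{3}$$
$$G(a,p')+G(b,p)\le G(a,p)+G(b,p'),\tag{4}$$
$$G(a,p)+G(b,p')\ge2\sigma(a,b).\tag{5}$$

*Proof.* The function $U(\cdot,p)$ is affine, which gives (3). Its slope is nondecreasing in $p$, which gives (4). By (3), the two sides of (4) sum to at least $4\sigma(a,b)$. The larger side is therefore at least $2\sigma(a,b)$. $\square$

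> **Algorithm 2: Private ironing with constant success probability**
>
> **Input:** a dataset, $K$, $\epsilon$
>
> **Initialize:** $s=60/\epsilon$ and $A=s\ln(8(K+1)|X|)$. All noise variables are independent Laplace variables of scale $s$.
>
> 1. **Partition the costs.** Start block $1$ at $a_1=0$. When block $j$ starts, draw $\xi_j$. For $b=a_j+\beta,\dots,1$ in turn, draw $\nu_b$ and test whether $\sigma(a_j,b)+\nu_b\ge3A+\xi_j$. At the first success, start block $j+1$ at $a_{j+1}=b$. Let $b_j$ be the last grid cost in block $j$, and let $z_j=(a_j+b_j)/2$.
> 2. **Select prices.** For each block, set
> $$H_j=\min\{A,\ \sigma(z_{j-2},z_j),\ \sigma(z_j,z_{j+2})\},$$
> omitting undefined terms, and $Q_j(p)=(H_j-G(z_j,p))^+$. Independently draw $p_j$ with probability proportional to $e^{Q_j(p)/s}$.
> 3. **Output** $P(c)=\max_{k\le j}p_k$ for each $c$ in block $j$.

Typically $H_j=A$. Letting $H_j$ depend on the data keeps the good prices separated even when the partition is inaccurate, which is what yields pure privacy.

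**Lemma 9.** *Algorithm 2 is $\epsilon$-private.*

*Proof.* We first add one record $g$, by increasing its weight $\theta$ from $0$ to $1$. The algorithm can examine only finitely many costs, and all the quantities below are piecewise linear in $\theta$. A dot denotes a derivative in $\theta$, taken away from the finitely many breakpoints.

Along any sequence of pairs $(c,p)$ that is nondecreasing in both coordinates, $g$ has total variation at most $3$. It varies by at most $2$ while $p\le x$, and then jumps to zero once.

Let $p_\theta(c)$ be the largest maximizer of $U(c,\cdot)$. It is nondecreasing in $c$ by (4), and $\dot V(c)=g(c,p_\theta(c))$. So $\dot V$ has variation at most $3$ over the examined costs. For any family of examined intervals with disjoint interiors, this gives
$$\sum_{[a,b]}|\dot\sigma(a,b)|\le\tfrac32.\tag{6}$$

*Step 1.* Fix an output partition. Let $d_j$ be the largest change, between $\theta=0$ and $\theta=1$, in a query $\sigma(a_j,b)$ made for block $j$. Intervals queried for different blocks have disjoint interiors, so integrating (6) gives $\sum_jd_j\le3/2$.

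Increase each $\xi_j$ by $d_j$, and increase the noise of the test that ends block $j$ by $2d_j$. This turns noise that produces the partition on either dataset into noise that produces it on the other. The privacy loss is therefore at most $\sum_j3d_j/s\le4.5/s$.

*Step 2.* Fix any partition and any $\theta$, and let $I_j=\{p:G(z_j,p)<H_j\}$. If $p\notin I_j$, the nonnegative function $Q_j(p)$ is at zero, so $\dot Q_j(p)=0$. If $p\in I_j$, then $p_\theta(z_j)\in I_j$ as well, and
$$\dot Q_j(p)=\dot H_j+\big[g(z_j,p)-g(z_j,p_\theta(z_j))\big].$$
Applying (6) separately to odd and even $j$ gives
$$\sum_j|\dot H_j|\le2\sum_j|\dot\sigma(z_j,z_{j+2})|\le6.$$

If $j<k$ have the same parity, then $H_j$ and $H_k$ are both at most $\sigma(z_j,z_k)$. By (5), every price in $I_j$ is then below every price in $I_k$. Choose any one price from each nonempty $I_j$. Within one parity, the pairs in the bracketed terms can be arranged in a sequence that is nondecreasing in both coordinates. The absolute values of those terms thus sum to at most $3$ per parity.

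Hence $\sum_j\max_p|\dot Q_j(p)|\le12$. Integrating in $\theta$ and accounting for the normalizing constants, Step 2 has privacy loss at most $24/s$.

Replacing a record is a removal followed by an addition. The total loss is at most $2(4.5+24)/s<\epsilon$. $\square$

We next bound the error at all costs simultaneously.

**Lemma 10.** *With probability at least $3/4$, Algorithm 2 has $G(c,P(c))\le13A$ for all $c\in\Gamma$.*

*Proof.* There are at most $2(K+1)$ Laplace variables. With probability at least $7/8$, all have absolute value at most $A$. In that case $\sigma(a_j,b_j)\le5A$ for every block, and $\sigma(a_j,a_{j+1})\ge A$ for every block but the last. Since $[z_j,z_{j+2}]$ contains $[a_{j+1},a_{j+2}]$, every $H_j$ equals $A$.

An optimal price at $z_j$ then has weight $e^{A/s}$, while a price with $G(z_j,p)\ge A$ has weight $1$. So $G(z_j,p_j)<A$ for all $j$, except with probability $(K+1)|X|e^{-A/s}=1/8$.

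By (3) and convexity of $G(\cdot,p_j)$, we get $G(c,p_j)\le12A$ throughout block $j$. If $P(c)=p_k>p_j$ for some $k<j$, then (4) gives $G(c,p_k)\le G(z_k,p_k)+G(c,p_j)\le13A$. $\square$

*Proof of Theorem 7.* Run Algorithm 2 independently with parameters $\epsilon2^{-k-2}$ for $k=0,1,\dots$. Write $A_k=2^kA_0$ for the corresponding values of $A$, and stop at the first $k$ with $13A_k\ge m$. Together these runs are $\epsilon/2$-private.

Let $G_k$ be the maximum error of run $k$. Output run $k$ with probability proportional to $2^{-k}e^{-\epsilon G_k/8}$. This selection is $\epsilon/2$-private, because $G_k$ has sensitivity $2$ for a fixed schedule.

Let $\pi_k\ge2^{-k-1}$ be the normalized weights $2^{-k}$, and let $q$ be the selection distribution. Since $\mathrm{KL}(q\|\pi)\ge0$,
$$\sum_kq_kG_k\le-\frac8\epsilon\ln\sum_k\pi_ke^{-\epsilon G_k/8}\le\min_k\Big\{G_k+\frac{8(k+1)}\epsilon\Big\}.$$
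The last run always has $G_k\le13A_k$. By Lemma 10, run $k$ is the first with this property with probability at most $4^{-k}$. The expected error is thus at most $\sum_k4^{-k}(13A_k+8(k+1)/\epsilon)=O(A_0)$. $\square$

The same algorithm performs isotonic regression. On a totally ordered domain, the bound of [9], which covers general Lipschitz losses, is $O\big(\log|X|\,(1+\log^2(\epsilon m))/(\epsilon m)\big)$.

**Corollary 7.1.** *Given $m$ points $(x_j,y_j)\in X\times[0,1]$, an $\epsilon$-private algorithm finds a nondecreasing $f:X\to[0,1]$ whose expected excess empirical mean squared error is $O\big((\log|X|+\log(2+\epsilon m))/(\epsilon m)\big)$.*

*Proof.* Adjoin $\infty$ to $X$, use the records with $x=x_j$ and $w\equiv y_j$, and take $K=\lceil\epsilon m\rceil$. Let $f(x)=\max\{c\in\Gamma:P(c)\le x\}$, or $0$ if there is no such $c$. Writing $\lceil c\rceil_\beta$ for $c$ rounded up to the grid,
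$$\sum_j\big[y_j^2-(y_j-f(x_j))^2\big]=2\int_0^1U\big(c,P(\lceil c\rceil_\beta)\big)\,dc.$$
For any nondecreasing function into $[0,1]$, the same computation bounds this sum by $2\int_0^1V$. Since $G(\cdot,p)$ is $m$-Lipschitz, the excess sum of squares is at most $2\max_{c\in\Gamma}G(c,P(c))+2/\epsilon$. $\square$

### A.2 Revenue Maximization from Near-Optimal Schedules

We now pass from a guarantee for each bidder separately to a guarantee for the auction. Set $P_i(c)=\infty$ for $c>1$, and define
$$\mathrm{gap}_i(c)=\Pi_i(c)-(P_i(c)-c)\,S_i(P_i(c)),$$
which vanishes for $c>1$.

**Theorem 11.** *Let the values be independent and supported on $\Gamma$. Suppose that $0\le\gamma\le1/2$ and that $\mathrm{gap}_i(c)\le\gamma\Pi_i(c)+\alpha_i$ for all $i$ and all $c\in\Gamma$. Then*
$$\mathrm{OPT}-\mathrm{Rev}(\mathcal M_{\mathbf P})\le24\gamma\,\mathrm{OPT}+12\sum_i\alpha_i+3\beta J.$$

The hypothesis is weaker than optimality for a nearby distribution. For uniform values and continuous costs, the schedule $P(c)=(1+c)/2-\sqrt\alpha$ has gap $\alpha\le1/4$ everywhere. Suppose it were optimal for a distribution at Kolmogorov distance $\tau$ from uniform. By the envelope theorem, that distribution would have monopoly revenue at least $1/4+\sqrt\alpha-\tau$. Its monopoly revenue is at most $1/4+\tau$, which forces $\tau\ge\sqrt\alpha/2$.

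*Proof of Theorem 11.* We split each gap into three kinds of error, charge the lost virtual surplus to these errors, and then sum the charges.

*Splitting the gap.* For $c\in\beta\mathbb Z_{\ge0}$, we have $\phi_i\ge c$ exactly when $v_i\ge P_i(c)$. Define
$$L_i(c)=(\psi_i-c)^+\mathbf 1\{\phi_i<c\},\qquad B_i(c)=(c-\psi_i)^+\mathbf 1\{\phi_i\ge c\}.$$
These measure a lost sale and a bad sale. With $p=P_i(c)$, let $D_i(c)=\bar R_i(S_i(p))-pS_i(p)\ge0$ be the loss from pricing inside an ironed interval. By (2),
$$\mathrm{gap}_i(c)=\mathbb EL_i(c)+\mathbb EB_i(c)+D_i(c).\tag{7}$$
This identity also holds conditionally on $\mathbf v_{-i}$ whenever $c$ is a function of $\mathbf v_{-i}$.

*Choosing costs.* Add $J+1$ dummy bidders with $\phi=\psi=0$ who lose ties to real bidders. Rank everyone by score and call the first $J$ the winners.

For a real bidder $i$ and $1\le k\le J+1$, let $c_i^{(k)}$ be the least score in $\beta\mathbb Z_{\ge0}$ that would place her among the first $k$. It equals the score of the $k$th-ranked other bidder, or exceeds it by $\beta$. Define
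$$f_i=c_i^{(J+1)},\qquad c_i=c_i^{(J)},\qquad c_i'=c_i^{(J-1)},$$
with $c_i'=c_i$ if $J=1$.

Among the other bidders, let $u_i$ be the largest $\psi$ outside the first $J-1$. Let $z_i$ be the average of $\phi$ and $\psi$ for the $J$th-ranked one. Rounding down and up to multiples of $\beta$, put
$$c_i''=\max\{c_i,\lfloor u_i\rfloor_\beta\},\qquad c_i'''=\max\{f_i,\lceil z_i\rceil_\beta\}.$$
The four costs $c_i,c_i',c_i'',c_i'''$ depend only on $\mathbf v_{-i}$, and all are at least $f_i$.

*Charging the lost surplus.* Fix a value profile. Let $w^*$ be the $J$th-ranked bidder, with $a=\phi_{w^*}$ and $y=\psi_{w^*}$. Let $a'$ be the next score in the ranking, and let $u$ be the largest $\psi$ of a loser.

Compare the winners with the $J$ bidders of highest $\psi$. Match the members of the two set differences into at most $J$ pairs $(\ell,w)$, where $\ell$ loses and $w$ wins. The lost virtual surplus is $\sum(\psi_\ell-\psi_w)$, and
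$$\psi_\ell-\psi_w\le(\psi_\ell-a)^++\begin{cases}(a-\psi_w)^+,&w\ne w^*,\\ Y:=(\min\{a,u\}-y)^+,&w=w^*.\end{cases}$$
A term on the right vanishes if its bidder is a dummy. For real bidders,
$$(\psi_\ell-a)^+\le L_\ell(c_\ell)+\beta,\qquad (a-\psi_w)^+\le B_w(c_w')\quad(w\ne w^*),$$
because $\phi_\ell<c_\ell\le a+\beta$ and $a\le c_w'\le\phi_w$.

The term $Y$ needs separate treatment, since $a$ depends on the value of $w^*$ herself. Suppose that $Y>0$, and let $z=(a+y)/2$. There are three cases.

- If $u\le a$, then $u-\beta\le c''_{w^*}\le a$. Hence $Y\le B_{w^*}(c''_{w^*})+\beta$.
- If $u>a$ and $z\le a'$, then $z\le c_{w^*}\le a$. Hence $Y=2(z-y)\le2B_{w^*}(c_{w^*})$.
- If $u>a$ and $z>a'$, take a loser $\ell$ with $\psi_\ell=u$, who must be real. She has $z_\ell=z$ and $f_\ell\le a'+\beta\le\lceil z\rceil_\beta$. So $c_\ell'''=\lceil z\rceil_\beta>\phi_\ell$, and $Y=2(a-z)\le2L_\ell(c_\ell''')+2\beta$.

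The lost virtual surplus is therefore at most
$$\sum_i\big[L_i(c_i)+2B_i(c_i)+B_i(c_i')+B_i(c_i'')+2L_i(c_i''')\big]+3\beta J.$$

*Summing the charges.* Bidder $i$ faces the price $P_i(c_i)$. By (2), her expected payment is her expected virtual surplus minus $\mathbb ED_i(c_i)$. Put
$$\Sigma=\sum_i\mathbb E\,\Pi_i(f_i),\qquad \Delta=\gamma\Sigma+\sum_i\alpha_i.$$
Since $\Pi_i$ is nonincreasing, the expected gaps at each of the four costs sum over $i$ to at most $\Delta$. Theorem 1 and (7) now give
$$\mathrm{OPT}-\mathrm{Rev}(\mathcal M_{\mathbf P})\le6\Delta+3\beta J.$$

It remains to bound $\Delta$. At most $J+1$ bidders have $\phi_i\ge f_i$, and
$$(\psi_i-f_i)^+\le L_i(f_i)+\psi_i^+\mathbf 1\{\phi_i\ge f_i\}.$$
Summing and taking expectations gives $\Sigma\le\Delta+2\,\mathrm{OPT}$. As $\gamma\le1/2$, it follows that $\Delta\le4\gamma\,\mathrm{OPT}+2\sum_i\alpha_i$. $\square$

### A.3 Revenue Analysis for Algorithm 1

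To connect the previous two subsections, we need a sampling bound for bids that are not identically distributed. We use offset symmetrization [14].

**Lemma 12.** *Let $\hat S(p)$ be the fraction of $m$ independent bids that are at least $p$, and let $\bar S=\mathbb E\hat S$. For each $0<\eta\le1/8$, there is a random $Z\ge0$ with $\mathbb EZ\le2/(\eta m)$ such that, at all prices,*
$$\hat S\ge(1-2\eta)\bar S-Z,\qquad \bar S\ge(1-2\eta)\hat S-Z.$$

*Proof.* Let
$$Z_\pm=\sup_p\big[\pm(\hat S(p)-\bar S(p))-\eta(\hat S(p)+\bar S(p))\big].$$
Both variables are nonnegative, and $Z=Z_++Z_-$ satisfies the two inequalities. Introducing an independent copy of the sample and independent uniform signs $\zeta_j$ gives
$$\mathbb EZ_\pm\le\frac2m\,\mathbb E\sup_p\sum_j(\zeta_j-\eta)\mathbf 1\{v_j\ge p\}.$$
Given the bids, the supremum is at most the maximum of a walk that starts at zero and has steps $\zeta_j-\eta$. Since $\mathbb Ee^{2\eta(\zeta_j-\eta)}\le1$, the maximal inequality for supermartingales bounds the probability of exceeding $r$ by $e^{-2\eta r}$. The expected maximum is thus at most $1/(2\eta)$. $\square$

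*Proof of Theorem 3.* Each bid enters at most one call to the $\epsilon$-private algorithm of Theorem 7. The auctions are functions of the outputs of these calls. Each has a monotone allocation rule and threshold payments, so it is truthful. $\square$

*Proof of Theorem 4.* The running time follows from Theorem 7. Let $x=\min\{t,m^*\}$. The loss is always at most $J$, and $R(t)=J$ when $x\le1$, so assume that $x>1$.

Let $m$ be the length of the batch from which $\mathcal M_t$ was learned. Then $x/4\le m\le2x$, and that batch's bids are at most $3m$ rounds old. Hence $\omega(m)\le4\omega(x)$ and $\lambda m\le2\omega(x)$. It suffices to prove
$$\mathrm{Loss}_t=O\big(n\omega(m)+n\lambda m\big).$$
If $\kappa m<1$, this holds because $n\omega(m)\ge J$. Otherwise set $\eta=1/(8\sqrt{\kappa m})$.

Let $S_i$ and $\Pi_i$ refer to $F_{i,t}$ rounded down to $\Gamma$. Let $\hat S_i$ refer to the batch's rounded bids, and let $G_i$ be the maximum error of private ironing. Raising a price below $c$ to $c$ does not increase this error. By Lemma 12 and the drift bound, each of $S_i$ and $\hat S_i$ is at least $1-2\eta$ times the other, minus $Z_i+3\lambda m$.

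Apply this comparison first at $P_i(c)\ge c$, and then at an optimal price for cost $c$. We obtain
$$\mathrm{gap}_i(c)\le4\eta\,\Pi_i(c)+2Z_i+6\lambda m+G_i/m\qquad(c\in\Gamma).$$
Now condition on the batch and the schedules, apply Theorem 11, and take expectations. Including the rounding loss $\beta J$,
$$\mathrm{Loss}_t=O\Big(\eta J+\frac n{\eta m}+n\lambda m+\frac{n\log(K+2)}{\epsilon m}+\frac JK\Big).$$
The first two terms are $O(\sqrt{nJ/m})$. Since $K=\lceil\epsilon\kappa m\rceil$, the last two are $O\big(n\ln(e+\epsilon\kappa m)/(\epsilon m)\big)$. $\square$

## B Omitted Proofs in Section 4

### B.1 Hiding a Price in Each Population

For an integer $M\ge2$, let $p_k=1/(2-k/M)$ for $k=0,\dots,M$. The *base distribution* puts mass $\kappa/(4M)$ on each of $p_0,\dots,p_{M-1}$, mass $\kappa/4$ on $p_M=1$, and the rest on $0$. Its value is nonzero with probability $\kappa/2$, and every price $p_k$ earns $\kappa/4$.

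For $z\in\{1,\dots,M\}$ and $0\le\tau\le\kappa/(8M)$, obtain $F^{z,\tau}$ by moving mass $\tau$ from $p_{z-1}$ to $p_z$. Under $F^{z,\tau}$, any price outside $(p_{z-1},p_z]$ loses at least $\tau/2$. The next lemma shows that an auction must find this interval in many populations.

**Lemma 13.** *Let $\mathbf F=\prod_iF^{z_i,\tau}$. For each $i$, there is a randomized guess $\hat z_i$, computed from a truthful auction $\mathcal M$ and $\mathbf z_{-i}$ alone, such that*
$$\mathrm{OPT}(\mathbf F)-\mathrm{Rev}(\mathcal M;\mathbf F)\ge\frac\tau4\sum_i\Pr[\hat z_i\ne z_i].$$

*Proof.* Let $E_i$ be the event that fewer than $J$ bidders other than $i$ have nonzero values. Markov's inequality gives $\Pr[E_i]\ge1/2$. Write $W$ for the optimal virtual surplus and $\pi_i$ for bidder $i$'s payment. By Theorem 1,
$$\mathrm{OPT}-\mathrm{Rev}=\mathbb E\Big[W-\sum_i\psi_ix_i\Big]+\sum_i\mathbb E[\psi_ix_i-\pi_i].$$

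If any $E_i$ occurs, at most $J$ virtual values are positive, so $W=\sum_i\psi_i^+$. Each term $\psi_i^+-\psi_ix_i$ is nonnegative, as is the first integrand. That integrand is therefore always at least $\sum_i\mathbf 1_{E_i}(\psi_i^+-\psi_ix_i)$. The $i$th term of the second sum is nonnegative conditionally on $\mathbf v_{-i}$, so we may restrict it to $E_i$. Hence
$$\mathrm{OPT}-\mathrm{Rev}\ge\sum_i\Pr[E_i]\,\big(\Pi_i(0)-\mathbb E[\pi_i\mid E_i]\big).$$

Draw $\mathbf v_{-i}$ conditionally on $E_i$, and then draw the random price of Theorem 1. Let $\hat z_i=k$ if this price lies in $(p_{k-1},p_k]$, and let $\hat z_i=0$ if it lies in no such interval. The $i$th difference above is at least $(\tau/2)\Pr[\hat z_i\ne z_i]$. $\square$

*Proof of Theorem 5.* Let $x=\min\{t,m^*\}$ and $\tau=c_0\min\{\kappa,\omega(x)\}$, where $c_0$ is a sufficiently small universal constant. The number $M$ is chosen below. Draw the $z_i$ independently and uniformly, and set
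$$F_{i,r}=F^{z_i,\tau_r},\qquad \tau_r=\big(\tau-\lambda(t-r)^+\big)^+.$$
These distributions drift by at most $\lambda$ per round. At most $\min\{t,\tau/\lambda\}\le x$ rounds before $t$ have $\tau_r>0$.

Fix $i$ and $\mathbf z_{-i}$. The guess that Lemma 13 extracts from $\mathcal M_t$ is an $(\epsilon,\epsilon/T)$-private function of population $i$'s earlier bids. Write $\Pr_z$ for its law when $z_i=z$. Write $\Pr_0$ for its law when those bids come from the base distribution. We show that the guess is correct with average probability at most $3/4$.

*Case 1: the first term of $\omega(x)$ is the larger.* Take $M=2$. Here $\tau\le2c_0\sqrt{\kappa/x}$. Each perturbed round has $\chi^2$-divergence at most $16\tau^2/\kappa$ from the base distribution, so
$$\mathrm{KL}(\Pr\nolimits_z\|\Pr\nolimits_0)\le16x\tau^2/\kappa\le64c_0^2.$$
By Pinsker's inequality, the average success probability is at most $1/2+\sqrt{32}\,c_0\le3/4$.

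*Case 2: the second term is the larger.* Take $M=\lfloor\kappa/(8\tau)\rfloor$, and let $y=\epsilon\kappa x\le T$. Then
$$\epsilon x\tau\le2c_0\ln(e+y),\qquad M\ge\frac1{32c_0}\max\Big\{1,\frac y{\ln(e+y)}\Big\}.$$
Couple the bids under $z$ with base bids so that they differ in at most $x\tau$ positions in expectation. With probability at least $3/4$, they differ in at most $d=\lfloor4x\tau\rfloor$ positions. Moreover, $e^{\epsilon d}\le(e+y)^{8c_0}$. Group privacy and $\sum_z\Pr_0[\hat z_i=z]\le1$ give
$$\frac1M\sum_z\Pr\nolimits_z[\hat z_i=z]\le\frac14+\frac{(e+y)^{8c_0}}M+\frac{(e+y)^{8c_0}-1}{\max\{1,y\}}.$$
The last two terms tend to zero uniformly in $y$ as $c_0\to0$. So the right side is at most $3/4$ for small $c_0$.

In both cases, Lemma 13 shows that the loss averaged over $\mathbf z$ is at least $n\tau/16=c_0R(t)/16$. Some $\mathbf z$ attains this bound.

If $\lambda=0$, use the construction for $t=T$. Every round then has the same distribution and at most $T$ earlier samples. The same bound holds for every round on average over $\mathbf z$, which proves the second claim. $\square$

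### B.2 Revenue of Competitive Auctions on Similar Distributions

*Proof of Proposition 6.* Change one distribution $F_j$ at a time, and fix $\mathbf v_{-j}$. By the payment identity, total revenue is
$$\pi_j(\mathbf v)+\sum_{i\ne j}v_ix_i(\mathbf v)-\sum_{i\ne j}\int_0^{v_i}x_i(u,\mathbf v_{-i})\,du.$$
As a function of $v_j$, the first term is nondecreasing with values in $[0,1]$. By competitiveness, each of the two sums is nonincreasing with values in $[0,J]$.

A Kolmogorov perturbation of size $\tau$ changes the expectation of a monotone function by at most $\tau$ times the length of its range. So each distribution accounts for at most $(2J+1)\tau$. Revenue also always lies in $[0,J]$, which completes the upper bound.

For the example, run the Vickrey auction with $J'=\min\{J,\lfloor n/2\rfloor\}$ items. Give $J'$ bidders value $1$ and all others value $0$, so that revenue is zero. If each of the others instead has value $1$ with probability $\tau$, revenue becomes
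$$J'\big(1-(1-\tau)^{n-J'}\big)=\Omega(J\min\{1,n\tau\}).\qquad\square$$

## References

[1] J. Abernethy, R. Cummings, B. Kumar, J. Morgenstern, and S. Taggart. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019.

[2] R. Barve and P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

[3] J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020.

[4] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 1989.

[5] X. Deng, R. Lavi, T. Lin, Q. Qi, W. Wang, and X. Yan. A game-theoretic analysis of the empirical revenue maximization algorithm with endogenous sampling. *NeurIPS*, 2020.

[6] N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.

[7] C. Dwork, M. Naor, O. Reingold, and G. Rothblum. Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*, 2015.

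[8] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[9] B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Private isotonic regression. *NeurIPS*, 2022.

[10] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[12] J. S. Huh and K. Kandasamy. Nash incentive-compatible online mechanism learning via weakly differentially private online learning. *ICML*, 2024.

[13] V. Karwa and S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.

[14] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[15] J. Liu, Z. Huang, and X. Wang. Learning optimal reserve price against non-myopic bidders. *NeurIPS*, 2018.

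[16] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[17] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[18] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[19] Y. Yang, T. Xiao, B. Kumar, and J. Morgenstern. Private mechanism design via quantile estimation. *ICLR*, 2025.
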